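\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\WMin}{WMin}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for the Newton Method for Set Optimization Problems with Finitely Many Vector-Valued Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

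\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof that every regular accumulation point of the Newton method of Ghosh, Anshika, Ansari and Zhao for set optimization is a stationary point. A single descent inequality controls both the step length and the Taylor remainder in the line search. As a result, the proof needs no bound on the Newton directions, no limiting direction, no lower bound on the step lengths, and no division into cases. A counting argument replaces the local analysis of active indices and shows that one of the two regularity conditions is unnecessary. Stationarity is understood in the sense of Bouza, Quintana and Tammer, whom Ghosh et al.\ cite for this notion. The definition printed by Ghosh et al.\ is instead that of strong stationarity. We show by an example that the theorem is false under that reading, and we obtain strong stationarity when no minimal value is tied at the regular accumulation point. We also prove that the method terminates for every positive tolerance.
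\end{abstract}

\noindent\textbf{Keywords:} Set optimization; Newton method; Stationary point; Partition set; Armijo condition.

\section{Introduction}

A set optimization problem asks to
\[
\text{minimize } F(x) \text{ over } x\in\R^n,
\]
where each value $F(x)$ is a subset of $\R^m$. In the set approach, these values are compared through a preorder induced by a cone, such as the lower set less relation \cite{KTH}; the monograph \cite{KTZ} describes the theory and its applications. We deal with the case $F(x)=\{f^1(x),\ldots,f^p(x)\}$ with smooth functions $f^i$. The earlier work closest to ours can be grouped as follows.

\begin{enumerate}
\item The \emph{steepest descent method} is due to Bouza et al.\ \cite{BQT}. They introduced partition sets, regular points, and the distinction between stationary and strongly stationary points. To prove that regular accumulation points are stationary, they extract limits $\bar u$ and $\bar t$ of the directions and step lengths, and treat the cases $\bar t>0$ and $\bar t=0$ separately.

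\item The \emph{Newton method} was proposed by Ghosh et al.\ \cite{GAAZ}, building on the methods of \cite{FGS,GRS} for vector optimization. Their main theorem \cite[Theorem 4.4]{GAAZ} asserts that a regular accumulation point of a generated sequence of nonstationary points is stationary. The argument follows the two-case scheme of \cite{BQT}. It draws on a characterization of nonstationarity, a bound on the directions, a set-valued descent property, and a stability lemma for partition sets \cite[Theorems 4.1 and 4.2, Proposition 4.3, Lemma 3.13]{GAAZ}. Analogous statements for \emph{quasi-Newton methods} appear in \cite[Theorem 5.3]{GAYZ} and \cite[Theorem 4.4]{GGTZY}.

\item For \emph{conjugate gradient} \cite{GRPY,RGP} and \emph{proximal gradient methods} \cite{RGAV}, convergence results without regularity have been reported. These concern first-order iterations and do not cover the Newton method.
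\end{enumerate}

Our aim is a direct proof of the main theorem of \cite{GAAZ}. It rests on two observations. First, for directions $u_k$ and step lengths $t_k$, the decrease of the merit function forces $t_k\|u_k\|^2\to0$. This is also the order of the error in the difference quotient at the last rejected trial step, so the directions need not be bounded or made to converge. Second, the elements of a partition set are the dominating index sets of smallest size, and domination is preserved under limits.

The statement of \cite[Theorem 4.4]{GAAZ} needs one correction. Definition 3.5 of \cite{GAAZ} cites \cite{BQT} for stationarity but reproduces the condition that \cite{BQT} calls \emph{strong} stationarity. For the iteration run with zero tolerance, the theorem is false with that condition (Example \ref{ex1}). We prove it with the notion of stationarity in \cite{BQT}, with no additional hypothesis (Theorem \ref{main}), and we obtain the strong conclusion in the absence of ties (Corollary \ref{cor}). With a positive tolerance, the statement holds vacuously, because the method then terminates (Corollary \ref{cor}).

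Several ingredients are borrowed. The merit function is that of \cite{BQT,GAAZ}. Examining the last rejected Armijo step is classical \cite[Proposition 1.2.1]{Ber}, and it is combined with a quadratic decrease estimate in the analysis of scalar proximal gradient methods in \cite{KM}. The passage from the quadratic model to a first-order condition by scaling is as in \cite{FGS}. Our contribution is the shorter argument, the weaker regularity hypothesis, and the correction above.

Section \ref{sec2} fixes the notation and the problem. Section \ref{sec3} treats partition sets and stationarity. Section \ref{sec4} states the method and proves its convergence. Section \ref{sec5} gives two examples that delimit the theorem, and Section \ref{sec6} concludes. Results in \cite{BQT,GAAZ} are cited by their numbers in the arXiv versions.

\section{Preliminaries and Definitions}\label{sec2}

Our notation is as follows.
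\begin{itemize}
\item $[p]=\{1,\ldots,p\}$, $|A|$ is the cardinality of $A$, and $\|\cdot\|$ is the Euclidean norm.
\item $K\subseteq\R^m$ is a closed, convex, pointed cone, and $e\in\inte(K)$ is fixed. We write $y\preceq z$ or $z\succeq y$ when $z-y\in K$. This is a partial order.
\item For $f:\R^n\to\R^m$, the vectors $\nabla f(x)^\top u$ and $u^\top\nabla^2f(x)u$ in $\R^m$ are the first and second derivatives of $s\mapsto f(x+su)$ at $s=0$.
\end{itemize}

\begin{definition}(Minimal and weakly minimal elements \cite{KTZ}). For $A\subseteq\R^m$, put
\begin{align*}
\Min(A,K)&=\{z\in A:(z-K)\cap A=\{z\}\},\\
\WMin(A,K)&=\{z\in A:(z-\inte(K))\cap A=\emptyset\}.
\end{align*}
\end{definition}

The only facts that we quote without proof, apart from calculus, are the following elementary properties of the Gerstewitz function.

\begin{proposition}\emph{(See \cite[Section 5.2]{KTZ}).}\label{psi}
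The function $\Psi_e(z)=\min\{r\in\R:z\preceq re\}$ is real-valued, Lipschitz continuous, positively homogeneous, and monotone with respect to $\preceq$. For $z\in\R^m$ and $r\in\R$, it satisfies $\Psi_e(z+re)=\Psi_e(z)+r$ and
\[
\Psi_e(z)\le r\iff z\preceq re,\qquad \Psi_e(z)<0\iff z\in-\inte(K).
\]
\end{proposition}

\begin{framed}
\noindent For $A,B\subseteq\R^m$, write $A\preceq^l B$ if $B\subseteq A+K$, and $A\prec^l B$ if $B\subseteq A+\inte(K)$. We study the problem
\begin{equation}\label{sop}\tag{SOP}
\preceq^l\text{--}\min_{x\in\R^n}F(x).
\end{equation}
A point $\bar x$ is a local weakly minimal solution if no $x$ in some neighbourhood of $\bar x$ satisfies $F(x)\prec^l F(\bar x)$. Our standing assumption is that of \cite{GAAZ}.

\begin{assumption}\label{ass}
We have $F(x)=\{f^1(x),\ldots,f^p(x)\}$, where the functions $f^i:\R^n\to\R^m$ are twice continuously differentiable and, for some $\rho>0$,
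\begin{equation}\label{sc}
u^\top\nabla^2f^i(x)u\succeq\rho\|u\|^2e\quad\text{for all }x,u\in\R^n\text{ and }i\in[p].
\end{equation}
\end{assumption}
\end{framed}

\begin{remark}
In \cite{GAAZ}, the assumption is phrased as $K$-strong convexity of each $f^i$ with modulus $\rho_i$. Its midpoint case reads $f^i(x+su)+f^i(x-su)-2f^i(x)\succeq\rho_is^2\|u\|^2e$. Dividing by $s^2$ and letting $s\to0$ gives \eqref{sc} with $\rho=\min_i\rho_i$.
\end{remark}

\section{Optimality Conditions}\label{sec3}

This section recalls the notions from \cite{BQT} that enter the theorem, and describes the partition set in a form suited to taking limits.

\begin{definition}(Partition set \cite{BQT}).
Let $w(x)=|\Min(F(x),K)|$. The partition set $P_x$ consists of the sets $a\subseteq[p]$ for which $i\mapsto f^i(x)$ is a bijection from $a$ onto $\Min(F(x),K)$.
\end{definition}

The set $P_x$ is nonempty and finite. In \cite{BQT,GAAZ}, each $a$ is written as a tuple $(a_1,\ldots,a_{w(x)})$. The order of the entries affects neither the method nor stationarity, so we omit it.

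\begin{lemma}\label{count}
A set $a\subseteq[p]$ belongs to $P_x$ if and only if $|a|\le w(x)$ and
\begin{equation}\label{dom}
F(x)\subseteq\{f^i(x):i\in a\}+K.
\end{equation}
For a fixed $a$, the points $x$ satisfying \eqref{dom} form a closed set.
\end{lemma}

\begin{proof}
Each element of a finite partially ordered set lies above a minimal one, which gives necessity. Conversely, by \eqref{dom}, each of the $w(x)$ minimal elements of $F(x)$ lies above, and hence equals, some $f^i(x)$ with $i\in a$. If $|a|\le w(x)$, this is a bijection. Finally, \eqref{dom} defines the closed set $\bigcap_{j\in[p]}\bigcup_{i\in a}\{x:f^j(x)-f^i(x)\in K\}$.
\end{proof}

\begin{definition}(Stationary points \cite[Definition 3.6 and Proposition 3.9]{BQT}).\label{statdef}
Let $\emptyset\ne Q\subseteq P_{\bar x}$. The point $\bar x$ is \emph{stationary with respect to $Q$} if
\begin{equation}\label{stat}
\max_{i\in a}\Psi_e\big(\nabla f^i(\bar x)^\top v\big)\ge0\quad\text{for all }a\in Q\text{ and }v\in\R^n.
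\end{equation}
It is a \emph{stationary point} of \eqref{sop} if this holds for some such $Q$, and a \emph{strongly stationary point} if it holds for $Q=P_{\bar x}$.
\end{definition}

\begin{framed}
\noindent For $x,u\in\R^n$ and any nonempty $a\subseteq[p]$, the Newton model and its optimal value are
\begin{align*}
\xi_x(a,u)&=\max_{i\in a}\Psi_e\big(\nabla f^i(x)^\top u+\tfrac12u^\top\nabla^2f^i(x)u\big),\\
\Phi(x)&=\min_{(a,u)\in P_x\times\R^n}\xi_x(a,u).
\end{align*}
For a fixed $a$, the model is continuous in $(x,u)$. By \eqref{sc} and Proposition \ref{psi}, it is at least $\frac\rho2\|u\|^2-C_x\|u\|$ for some constant $C_x$, so the minimum is attained. Taking $u=0$ shows that $\Phi(x)\le0$.
\end{framed}

\begin{definition}(Regular point \cite{BQT}).\label{reg}
A point $\bar x$ is regular for $F$ if
\begin{enumerate}[(i)]
\item $\Min(F(\bar x),K)=\WMin(F(\bar x),K)$, and
\item $w$ is constant near $\bar x$.
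\end{enumerate}
\end{definition}

\section{Newton Method and Its Convergence Analysis}\label{sec4}

Algorithm \ref{alg} is the method of \cite{GAAZ}. We also admit the tolerance $\epsilon=0$, which is the setting in which infinite sequences occur.

\begin{algorithm}[ht]
\caption{Newton method for \eqref{sop}, from \cite{GAAZ}}\label{alg}
\begin{description}
\item[Step 1. Initialization.] Take $x_0\in\R^n$, $\beta,\nu\in(0,1)$ and $\epsilon\ge0$. Put $k=0$.
\item[Step 2. Direction.] Choose $(a^k,u_k)\in P_{x_k}\times\R^n$ with $\xi_{x_k}(a^k,u_k)=\Phi(x_k)$.
\item[Step 3. Stopping test.] Stop if $u_k=0$ or $\|u_k\|<\epsilon$.
\item[Step 4. Step length.] Let $t_k$ be the largest $t\in\{1,\nu,\nu^2,\ldots\}$ such that
\begin{equation}\label{armijo}
f^i(x_k+tu_k)\preceq f^i(x_k)+\beta t\,\nabla f^i(x_k)^\top u_k\quad\text{for all }i\in a^k.
\end{equation}
\item[Step 5. Update.] Put $x_{k+1}=x_k+t_ku_k$, increase $k$ by one, and return to Step 2.
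\end{description}
\end{algorithm}

\subsection{Convergence analysis}

The analysis uses the quantity
\[
d_k=|\Phi(x_k)|+\tfrac\rho2\|u_k\|^2.
\]
For $i\in a^k$, Step 2 gives $\nabla f^i(x_k)^\top u_k+\frac12u_k^\top\nabla^2f^i(x_k)u_k\preceq\Phi(x_k)e$. Hence, by \eqref{sc},
\begin{equation}\label{slope}
\nabla f^i(x_k)^\top u_k\preceq-d_ke\quad\text{for all }i\in a^k.
\end{equation}
If $u_k\ne0$, it follows that $(1-\beta)\nabla f^i(x_k)^\top u_k\in-\inte(K)$ for $i\in a^k$. By differentiability, \eqref{armijo} then holds for all small $t>0$. Thus, Algorithm \ref{alg} is well-defined, and we can turn to the main theorem.

\begin{theorem}\label{main}
Let $\bar x$ be an accumulation point of an infinite sequence $\{x_k\}$ generated by Algorithm \ref{alg}. If $\bar x$ is a regular point of $F$, then $\bar x$ is a stationary point of \eqref{sop}.

More precisely, let $x_k\to\bar x$ along an infinite index set $\mathcal K$, and put
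\[
Q=\{a\subseteq[p]:a\in P_{x_k}\text{ for infinitely many }k\in\mathcal K\}.
\]
Then, the following hold.
\begin{enumerate}[(i)]
\item $\Phi(x_k)\to0$ and $u_k\to0$ along $\mathcal K$, whether or not $\bar x$ is regular.
\item If $w(x_k)\le w(\bar x)$ for all large $k\in\mathcal K$, as is the case at a regular point, then $\emptyset\ne Q\subseteq P_{\bar x}$ and $\bar x$ is stationary with respect to $Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider the continuous function $\varsigma(x)=\min_{i\in[p]}\Psi_e(f^i(x))$. By \eqref{dom} and the monotonicity of $\Psi_e$, the minimum at $x_k$ is attained by some $i\in a^k$. Applying \eqref{armijo} and \eqref{slope} to this index gives
\begin{equation}\label{descent}
\varsigma(x_{k+1})\le\varsigma(x_k)-\beta t_kd_k.
\end{equation}
The sequence $\{\varsigma(x_k)\}$ is therefore nonincreasing, and it converges because a subsequence tends to $\varsigma(\bar x)$. So $t_kd_k\to0$, and in particular $t_k\|u_k\|^2\to0$.

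Suppose that $d_k\ge\delta>0$ for infinitely many $k\in\mathcal K$, and consider only these $k$. Then $s_k=t_k/\nu$ satisfies $s_k\to0$ and $s_k\|u_k\|^2\to0$, and hence $s_ku_k\to0$. As the Hessians are bounded near $\bar x$, Taylor's formula gives, for every $i\in[p]$,
\[
f^i(x_k+s_ku_k)=f^i(x_k)+s_k\big(\nabla f^i(x_k)^\top u_k+r_k^i\big),\qquad \|r_k^i\|=O(s_k\|u_k\|^2)\to0.
\]
Since $e\in\inte(K)$, for all large $k$ and all $i\in a^k$ we have
\[
r_k^i\preceq(1-\beta)\delta e\overset{\eqref{slope}}{\preceq}-(1-\beta)\nabla f^i(x_k)^\top u_k.
\]
Thus, $t=s_k$ satisfies \eqref{armijo}. But $t_k<1$ for large $k$, so $s_k$ is a trial step larger than $t_k$, contrary to Step 4. Hence $d_k\to0$ along $\mathcal K$, which is (i).

(ii) The set $Q$ is nonempty because $[p]$ has finitely many subsets. Fix $a\in Q$, and let $k\to\infty$ through the indices in $\mathcal K$ with $a\in P_{x_k}$. The inclusion \eqref{dom} passes from $x_k$ to $\bar x$, and $|a|=w(x_k)\le w(\bar x)$. So $a\in P_{\bar x}$ by Lemma \ref{count}. For $v\in\R^n$ and $s>0$, part (i) gives
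\[
\xi_{\bar x}(a,sv)=\lim_k\xi_{x_k}(a,sv)\ge\lim_k\Phi(x_k)=0.
\]
Dividing by $s$ and letting $s\downarrow0$ yields \eqref{stat}.
\end{proof}

We close the section with the two consequences announced in the introduction.

\begin{corollary}\label{cor}
\begin{enumerate}[(i)]
\item In Theorem \ref{main}(ii), the point $\bar x$ is strongly stationary whenever $Q=P_{\bar x}$. This holds, in particular, if each minimal element of $F(\bar x)$ equals $f^i(\bar x)$ for only one index $i$.
\item Every sequence generated by Algorithm \ref{alg} is bounded. If $\epsilon>0$, the algorithm stops after finitely many iterations.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The first claim follows from Definition \ref{statdef}. In the stated special case, $P_{\bar x}$ is a singleton, so it equals its nonempty subset $Q$.

(ii) By \eqref{sc} and Taylor's formula with integral remainder,
\[
f^i(x)\succeq f^i(0)+\nabla f^i(0)^\top x+\tfrac\rho2\|x\|^2e.
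\]
Hence $\varsigma(x)\ge\frac\rho2\|x\|^2-C(1+\|x\|)$ for some constant $C$. Inequality \eqref{descent}, whose derivation did not involve $\bar x$, gives $\varsigma(x_k)\le\varsigma(x_0)$. So the iterates are bounded. An infinite sequence thus has an accumulation point, and Theorem \ref{main}(i) gives $\inf_k\|u_k\|=0$. Step 3 excludes this when $\epsilon>0$.
\end{proof}

\section{Demonstrations of the Sharpness of the Results}\label{sec5}

In both examples, we take $\epsilon=0$, and Assumption \ref{ass} holds with $\rho=2$. The first shows that a regular accumulation point need not be strongly stationary, whatever the line search parameters are.

\begin{example}\label{ex1}
Let $n=m=1$, $K=[0,\infty)$, $e=1$, and $F(x)=\{f^1(x),f^2(x)\}$ with
\[
f^1(x)=x^2+x^4,\qquad f^2(x)=x^2+x^4+x.
\]
Since $m=1$, minimal and weakly minimal elements coincide and $w\equiv1$. So every point is regular. Take any $\beta,\nu\in(0,1)$ and $x_0>0$. If $x_k>0$, then $P_{x_k}=\{\{1\}\}$, the point $x_k$ is not stationary, and
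\[
u_k=-x_k\,\frac{1+2x_k^2}{1+6x_k^2}\in(-x_k,0).
\]
Hence $0<x_{k+1}<x_k$ for all $k$, and the sequence has a limit $\bar x$. Theorem \ref{main}, with $Q=\{\{1\}\}$, gives $(f^1)'(\bar x)=0$, so $\bar x=0$.

However, $P_0=\{\{1\},\{2\}\}$ and $(f^2)'(0)=1$. The inequality in \eqref{stat} therefore fails for $a=\{2\}$ and $v=-1$. Thus, the regular point $0$ is stationary but not strongly stationary. It is not a local weakly minimal solution either, since $f^2(x)<0$ for negative $x$ near $0$.
\end{example}

\begin{remark}
Example \ref{ex1} locates the gap in the proof of \cite[Theorem 4.4]{GAAZ}. That proof fixes $P_{x_k}=\bar P$ along a subsequence and then treats the minimum of $\xi_{\bar x}$ over $\bar P\times\R^n$ as $\Phi(\bar x)$. Regularity gives only $\bar P\subseteq P_{\bar x}$. When equality holds, Corollary \ref{cor}(i) gives the conclusion as printed in \cite{GAAZ}. In the example, the inclusion is strict, and $\Phi(x_k)\to0$ while $\Phi(0)=\min_u(u+u^2)=-\frac14$. So the continuity of $\Phi$ asserted in \cite[Proposition 3.10]{GAAZ} also fails.
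\end{remark}

Condition (i) of Definition \ref{reg} was not used in Theorem \ref{main}. The next example shows that the hypothesis on $w$ cannot be dropped.

\begin{example}\label{ex2}
Let $n=m=2$, $K=[0,\infty)^2$, $e=(1,1)^\top$, and $F(x)=\{f^1(x),f^2(x)\}$, where, for $x=(y,z)^\top$,
\[
f^1(x)=\begin{pmatrix}2y^2+z^2+z\\ y^2+z^2+z\end{pmatrix},\qquad
f^2(x)=\begin{pmatrix}y^2+z^2-z\\ 2y^2+z^2-z\end{pmatrix}.
\]
At $x=(y,0)^\top$ with $y\ne0$, the two values are incomparable, so $P_x=\{\{1,2\}\}$. Writing $x+u=(\tilde y,\tilde z)^\top$, we find
\[
\xi_x(\{1,2\},u)=\max\{\tilde y^2-y^2,\,2(\tilde y^2-y^2)\}+\tilde z^2+|\tilde z|.
\]
Its only minimizer is $u=-x$, and for this direction \eqref{armijo} reduces to $t\le2(1-\beta)$. With $\beta=\frac34$, $\nu=\frac12$ and $x_0=(1,0)^\top$, we obtain $x_k=(2^{-k},0)^\top\to0$.

At the origin, $F(0)=\{0\}$, so condition (i) of Definition \ref{reg} holds, but $w(0)=1<2=w(x_k)$. Moreover, $P_0=\{\{1\},\{2\}\}$, and for $v=(0,1)^\top$ we have
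\[
\nabla f^1(0)^\top(-v)=\nabla f^2(0)^\top v=-e.
\]
Thus, the origin is not a stationary point.
\end{example}

\section{Conclusion}\label{sec6}

We have reduced the convergence analysis of the Newton method for \eqref{sop} to one descent inequality, one Taylor expansion, and a count of minimal elements. This gave
\begin{enumerate}[(i)]
\item stationarity of regular accumulation points, using only the cardinality part of regularity (Theorem \ref{main});
\item strong stationarity of such points in the absence of ties, and termination for every positive tolerance (Corollary \ref{cor}).
\end{enumerate}
Examples \ref{ex1} and \ref{ex2} show that strong stationarity fails in general and that the cardinality hypothesis cannot be omitted. The convergence rates stated in \cite{GAAZ} are separate results and were not examined here.

In Example \ref{ex1}, the method never examines $f^2$, because this function becomes minimal only in the limit. A natural direction for further work is to include nearly minimal indices in Step 2, with the aim of securing strong stationarity.

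\end{document}
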